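# Exact White Space Redistribution over All Layers and Both Axes for Compact Thermal Models of Fixed Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—White space redistribution lowers the peak temperature of a floorplan while preserving its topology. Existing methods optimize a substitute for temperature, or move one axis and one layer at a time, and do not guarantee the coolest result. We solve the joint problem exactly when each layer has a given sequence pair, coordinates are integers, and temperature comes from a compact resistive model with a fixed number $N$ of tiles. Block shapes, power densities, motion ranges, and lateral and vertical conductances are arbitrary. For input length $S$ and integer total power below $U$, the minimum peak temperature is found in time $(SU)^{O(N)}$, and a temperature rise within $1+\varepsilon$ of the minimum in time $(S/\varepsilon)^{O(N)}$. The exact algorithm lists every attainable power map. For fine grids with a fixed number $k$ of keep-out regions, we minimize wirelength exactly in time polynomial in the input and grid sizes. Under the Exponential Time Hypothesis, the exponents $O(N)$ and $O(k)$ are optimal up to a logarithmic factor.**

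## I. Introduction

A floorplan topology leaves many choices for the positions of the blocks. These choices determine how power is spread within each layer of an integrated circuit (IC) and, in a three-dimensional (3D) IC, how it is stacked between layers. We ask when the coolest floorplan with a given topology can be computed.

Chen, Zhou, and Dick [1] approach this problem in two phases. The first minimizes a linear power density by repeated minimum cycle ratio computations. The second uses dynamic programming to move one layer along one axis against the power map of the layers already processed. They point out that treating the layers together is difficult and that their sequential flow need not be optimal.

Tang, Tian, and Wong [2] redistribute white space optimally for wirelength, which is a convex objective. The thermal methods of Wong and Lim [3] and Yan et al. [4] are heuristics. Recent floorplanners optimize more accurate thermal estimates [5], [6], also heuristically. Chu and Wong [7] prove approximation bounds for thermal placement, but their cells have equal size and may be permuted freely.

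There are two obstacles to an exact algorithm. The first is that the power a block delivers to a tile is the product of a function of $x$ and a function of $y$. Murata, Fujiyoshi, and Kaneko [8] handle fixed rectangles by adding them to the sequence pair [9]. Trying every such addition does not cover all floorplans of a given topology. For example, the blocks of a single row may pass alternately above and below a hot region, in exponentially many ways.

The second obstacle is present on a single axis. Choosing the blocks to the left of a tile boundary is a partially ordered knapsack problem, which is strongly NP-hard for general orders [10]. Kolliopoulos and Steiner [11] give a pseudo-polynomial algorithm and an approximation scheme for two-dimensional orders, the orders that sequence pairs define. This is the closest earlier result that we know. It corresponds to one axis, one boundary, and blocks of zero width. With positive widths, the choices at different boundaries constrain each other through long chains of blocks.

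We overcome both obstacles. We show that restricting $O(1)$ blocks per tile makes the two axes independent. We then show that, on each axis, it suffices to consider solutions that decompose along planar separators with short descriptions. For given sequence pairs and integer coordinates, this yields the following results.

1) For any fixed number of tiles, peak temperature can be minimized over all layers and both axes in pseudo-polynomial time, and there is a fully polynomial approximation scheme (Theorem 3). Both follow from an algorithm that lists the attainable power maps (Theorem 2).
2) For any fixed number of keep-out rectangles, wirelength can be minimized exactly in time polynomial in the input and grid sizes (Theorem 4). This solves the fine-grid model of [1] for two layers with a fixed number of hot blocks.
3) Under the Exponential Time Hypothesis (ETH), the exponents are optimal up to a logarithmic factor. With many hot blocks, the single-layer step of [1] becomes NP-hard to approximate within any factor below 2 once both axes may move (Theorems 5 and 6).

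These are complexity results. The constants in the exponents are large, and we report no implementation.

## II. Separating the Two Axes with Anchor Blocks

This section reduces the problem on one layer to independent problems on the two axes. Layers are combined in Section IV.

### II.A. Problem Formulation

A layer of size $W\times H$ holds $n$ blocks. Block $i$ has positive integer dimensions $(w_i,h_i)$ and an integer lower-left corner $(x_i,y_i)$. Its ranks in the two sequences of the sequence pair are $u_i,v_i\in\{1,\dots,n\}$. We write $i\prec_x j$ if $u_i<u_j$ and $v_i<v_j$, and $i\prec_y j$ if $u_i>u_j$ and $v_i<v_j$. A *floorplan* satisfies

$$x_i+w_i\le x_j \ \text{ if } i\prec_x j,\qquad y_i+h_i\le y_j\ \text{ if } i\prec_y j. \tag{1}$$

It also keeps each $x_i$ in a given subinterval of $[0,W-w_i]$ and each $y_i$ in a given subinterval of $[0,H-h_i]$. We call these intervals *motion ranges*.

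The constraints on $x$ in (1) are preserved by coordinatewise minimum, coordinatewise maximum, and addition of a constant. If feasible $x$-vectors exist, there is therefore a least one, $x^-$, and a greatest one, $x^+$. Both are found by longest path computations. The vector $\min(x^-+t,x^+)$ is feasible for every integer $t\ge0$, so $x_i$ attains every integer in $[x_i^-,x_i^+]$. The same holds for $y$.

We are also given $N\ge1$ axis-parallel rectangles in the layer, with integer corners, called *windows*. They may overlap. Let $X_{ir}(x_i)$ be the length of the intersection of the horizontal extents of block $i$ and window $r$, and define $Y_{ir}(y_i)$ likewise. For given integer weights $q_{ir}\ge0$, the *load* of window $r$ is

$$p_r=\sum_{i=1}^n q_{ir}\,X_{ir}(x_i)\,Y_{ir}(y_i). \tag{2}$$

When the windows are tiles and $q_{ir}$ is the power density of block $i$, the vector $p$ is the power map. Let $S$ be the length of the input in binary, and let $U=1+\max_r\sum_i q_{ir}w_ih_i$.

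Two nonnegative vectors are *within a factor* $c$ if each is coordinatewise at most $c$ times the other. This relation is preserved by sums.

**Load Enumeration Problem:** Given $0<\varepsilon\le1$, find a list of floorplans such that the load vector of every floorplan is within a factor $1+\varepsilon$ of that of a listed one.

### II.B. Slots

Let $\nu=(n+1)^2+n$ and $\eta=1/\lceil(4\nu+8)/\varepsilon\rceil$. Group the positive integers into *buckets* by the value of $\lfloor\log_{1+\eta}t\rfloor$, and give $0$ its own bucket. Let $\hat X_{ir}$ and $\hat Y_{ir}$ be the overlaps rounded down to the least integer of their buckets. Using them in (2) gives a *rounded load* $\hat p$, which is within a factor $(1+\eta)^2$ of $p$.

The vertical *cut lines* are $x=0$, $x=W$, and the lines through the vertical sides of the windows. Block $i$ is *left* of the line $x=t$ if $x_i+w_i\le t$, is *right* of it if $x_i\ge t$, and otherwise *straddles* it.

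*Definition 1:* An *$x$-slot* of block $i$ is a maximal interval of integers in $[0,W-w_i]$ on which all $\hat X_{ir}$, and the relations of the block to all vertical cut lines, are constant. A $y$-slot is defined in the same way.

Each relation changes at most twice as $x_i$ grows, and each overlap is first nondecreasing and then nonincreasing. A block thus has $O(N\log(2W)/\eta)$ $x$-slots, which can be found by binary search. If it lies between consecutive cut lines $t<t'$, its slot is the whole interval $[t,t'-w_i]$, since its overlaps are constant there.

### II.C. Anchoring

*Lemma 1:* Every set $A$ of blocks contains at most four members such that each remaining member lies strictly between two of them in $\prec_x$ or in $\prec_y$.

*Proof:* Select the members with least $u$, greatest $u$, least $v$, and greatest $v$. In the sequence pair, they are related to a remaining member $i$ as follows.

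| Selected member | Relation to $i$ |
|---|---|
| least $u$ | left or above |
| greatest $u$ | right or below |
| least $v$ | left or below |
| greatest $v$ | right or above |

If none is to the left of $i$, the first is above it and the third is below it. If none is to its right, the second is below it and the fourth is above it. Otherwise there is one on its left and one on its right. ■

*Definition 2:* An *anchoring* selects at most $144N$ blocks and confines each to one $x$-slot and one $y$-slot. It is *separating* if some floorplan obeys it and, for every block $i$ and window $r$, at least one of $\hat X_{ir}$ and $\hat Y_{ir}$ is constant over all floorplans that obey it.

There are $(S/\varepsilon)^{O(N)}$ anchorings. An anchoring only shrinks motion ranges, so we can test whether it is separating by recomputing $x^\pm$ and $y^\pm$.

*Lemma 2:* Every floorplan obeys a separating anchoring.

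*Proof:* Fix a floorplan and a window $r$. A block has six possible pairs of relations to the two vertical lines of $r$, and six to its two horizontal lines. This divides the blocks into at most 36 classes. Apply Lemma 1 to each class, and confine the selected blocks to their present slots. Doing so for every window gives an anchoring that the floorplan obeys.

The rounded overlaps of an anchor are constant. Consider another block $i$ and a window $r$. By symmetry, assume that $j\prec_x i\prec_x j'$, where $j$ and $j'$ are anchors from the class of $i$ for $r$.

Take either vertical line of $r$. The two anchors have the same relation to it, and by (1) they cannot both straddle it. They are therefore on the same side, and they remain there in every floorplan that obeys the anchoring. By (1), so does $i$. As this holds for both lines, $X_{ir}$ is constantly $0$ or constantly $w_i$. ■

Under a separating anchoring, each term of the rounded load depends on only one coordinate. Hence

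$$\hat p=\sum_i\varphi_i(x_i)+\sum_i\psi_i(y_i), \tag{3}$$

where $\varphi_i$ and $\psi_i$ are known nonnegative integer vectors that are constant on slots. All partial sums have entries below $U$. The constraints on $x$ and $y$ are independent, so the two sums can be enumerated separately.

## III. Single-Axis Enumeration with Dynamic Programming

In this section we fix a separating anchoring, include it in the motion ranges, and enumerate the values of $\sum_i\varphi_i(x_i)$.

### III.A. Planar Constraint Graph

We construct a directed acyclic graph $G=(V,E)$ with $\nu$ vertices.

1) Take the grid points $(a,b)$ with $0\le a,b\le n$. Add edges of length zero from $(a,b)$ to $(a+1,b)$ and $(a,b+1)$ where these points exist. The source is $s=(0,0)$.
2) For each block $i$, add a vertex $i$, an edge of length zero from $(u_i-1,v_i-1)$ to $i$, and an edge of length $w_i$ from $i$ to $(u_i,v_i)$.

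Each block occupies its own grid cell, so $G$ is planar. Every vertex is reachable from $s$. A block $j\ne i$ is reachable from block $i$ exactly when $i\prec_x j$.

*Definition 3:* A labeling $z:V\to\mathbb Z_{\ge0}$ is *valid* if $z_b\ge z_a+\ell$ for every edge $a\to b$ of length $\ell$, and $z_i\le x_i^+$ for every block $i$. Its *value* on $C\subseteq V$ is

$$\operatorname{val}(z,C)=\sum_{\text{blocks } i\in C}\varphi_i\big(\max(z_i,x_i^-)\big).$$

The block labels of a valid labeling satisfy the $x$-constraints in (1). Therefore $x_i=\max(z_i,x_i^-)$ satisfies them too. This vector lies between $x^-$ and $x^+$, so it is feasible.

### III.B. Separators with Short Descriptions

The separators that we use may contain many vertices, but their vertices and labels are determined by $O(N)$ choices. Separators described by a few canonical paths were used for planar facility location by Marx and Pilipczuk [12].

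Number the edges of $G$, and let the *tag* of a path be the sum of $2^e$ over its edge numbers $e$. The *best path* between two vertices is the longest directed path, with ties resolved in favor of the larger tag. It is unique and computable in polynomial time.

*Definition 4:* A *trace* is a labeled path specified by blocks $b_1,\dots,b_m$ with $0\le m\le4N+1$, the left end $\lambda_j$ of a slot of each $b_j$, and a final vertex $v$. Put $b_0=s$ and $\lambda_0=0$. For $j<m$, segment $j$ of the trace is the best path from $b_j$ to the unique in-neighbor of $b_{j+1}$. Segment $m$ is the best path from $b_m$ to $v$. All segments must exist. Each vertex of segment $j$ is labeled with $\lambda_j$ plus its distance from $b_j$ along the segment.

There are $(S/\varepsilon)^{O(N)}$ traces.

*Lemma 3:* For every feasible $x^*$, there are a valid labeling $z$ and a spanning tree of $G$ rooted at $s$ such that

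1) $\operatorname{val}(z,V)=\sum_i\varphi_i(x_i^*)$, and
2) every tree path starting at $s$, labeled by $z$, is a trace.

*Proof:* Let $\rho_i$ be the left end of the slot containing $x_i^*$, and let $\rho_s=0$. For a vertex $v$, consider all directed paths to $v$ whose first vertex $b$ is $s$ or a block, including a path with no edges. Let $\pi(v)$ maximize $\rho_b$ plus the length of the path, with ties resolved by the larger tag. Let $z_v$ be this maximum.

The edge inequalities hold by maximality. For a block $i$, the path with no edges gives $z_i\ge\rho_i$. The blocks on any path to $i$ form a $\prec_x$-chain, and the length of the path is the total width of those preceding $i$. Since $0\le\rho_b\le x_b^*$ for every block $b$, (1) gives $z_i\le x_i^*$. Thus $z$ is valid. Moreover, $\max(z_i,x_i^-)$ lies in $[\rho_i,x_i^*]$ and so in the slot of $x_i^*$. This proves the first claim.

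If $a$ lies on $\pi(v)$, then the prefix ending at $a$ is $\pi(a)$. Otherwise, replacing that prefix would improve $\pi(v)$. For the same reason, $\pi(v)$ is the best path between its ends.

Call a block $b$ *fresh* if $\pi(b)$ has no edges. Every $\pi(v)$ starts at $s$ or at a fresh block. Let the parent of a fresh block be its in-neighbor, and let the parent of any other vertex $v\ne s$ be its predecessor on $\pi(v)$. Since $G$ is acyclic, this defines a spanning tree rooted at $s$. Cutting a tree path from $s$ just before each fresh block divides it into best paths that are labeled as in Definition 4.

It remains to count the fresh blocks on such a path. They form a $\prec_x$-chain. In $x^*$, at most one of them straddles each of the at most $2N$ interior cut lines. If $i\prec_x j$ both lie between the same consecutive cut lines $t<t'$, then $\rho_i=\rho_j=t$. Hence $z_j\ge t+w_i>\rho_j$, and $j$ is not fresh. Each of the at most $2N+1$ strips between cut lines therefore contains at most one fresh block of the chain. The total is at most $4N+1$. ■

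Recall that a *tree decomposition* assigns sets of vertices, called bags, to the nodes of a tree. The ends of each edge share a bag, and the bags containing any given vertex form a nonempty subtree. From here on, connectivity in $G$ ignores edge directions.

We use the following standard fact (see Eppstein [13]): *a planar graph with a rooted spanning tree has a tree decomposition in which every bag is the union of at most three tree paths from the root.* To obtain it, triangulate the graph, join the faces across non-tree edges, and give each face the root paths of its three corners.

Let $\mathcal B$ contain every partial labeling that is a union of at most three traces, provided that the traces agree on shared vertices and no condition of Definition 3 is violated among the labeled vertices. We include the empty labeling. Then $|\mathcal B|=(S/\varepsilon)^{O(N)}$, and the fact above gives the following lemma.

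*Lemma 4:* For the labeling $z$ of Lemma 3, $G$ has a tree decomposition such that the restriction of $z$ to each bag belongs to $\mathcal B$.

### III.C. Recursion Equation

This decomposition depends on the unknown solution. We therefore search over all decompositions with bags in $\mathcal B$, in the manner of Bouchitté and Todinca [14].

Write $D(\beta)$ for the set of vertices labeled by $\beta$. A *state* is a pair $(\beta,C)$, where $\beta\in\mathcal B$ and $C$ is a component of $G-D(\beta)$. Let $\partial C$ be the set of vertices outside $C$ that are adjacent to it. An *extension* of the state is a labeling $\gamma\in\mathcal B$ that labels at least one vertex of $C$ and labels all of $\partial C$ as $\beta$ does. The set $C\setminus D(\gamma)$ is then a union of components $C_1,\dots,C_m$ of $G-D(\gamma)$.

We compute sets of vectors, in order of increasing $|C|$, by

$$F(\beta,C)=\bigcup_{\text{extensions }\gamma}\Big(\operatorname{val}\big(\gamma,C\cap D(\gamma)\big)+F(\gamma,C_1)+\dots+F(\gamma,C_m)\Big). \tag{4}$$

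Here a sum of sets contains all sums of their members. After each addition, and after the union, we apply the usual trimming step of approximation schemes [15]: among vectors whose coordinates lie in the same buckets, we keep only one. With each vector we store the labeling of $C$ that produced it.

*Theorem 1:* The set $F(\emptyset,V)$ is computed in time $(S/\varepsilon)^{O(N)}$. Each member equals $\sum_i\varphi_i(x_i)$ for a feasible $x$ that can be read from its stored labeling. For every feasible $x^*$, some member is within a factor $(1+\eta)^{2\nu}$ of $\sum_i\varphi_i(x_i^*)$.

*Proof:* We first show by induction that a labeling stored at $(\beta,C)$, together with $\beta$, satisfies every validity condition involving a vertex of $C$. Let $\gamma$ be the extension used. A condition involving only vertices of $D(\gamma)$ holds because $\gamma\in\mathcal B$ and $\gamma$ agrees with $\beta$ on $\partial C$. Any other condition involves some $C_j$ and holds by induction. The labelings stored at $(\emptyset,V)$ are therefore valid and give feasible vectors.

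Next take $z$ and the decomposition from Lemmas 3 and 4. We claim that if $\beta$ is empty or is the restriction of $z$ to a bag, then $F(\beta,C)$ contains a vector within a factor $(1+\eta)^{2|C|}$ of $\operatorname{val}(z,C)$.

Some bag, labeled by $z$, is an extension of $(\beta,C)$. If $\beta$ is empty, any nonempty bag will do. Otherwise, let $t$ be the node of its bag. Since $C$ is connected, the nodes whose bags meet $C$ form a subtree, and this subtree does not contain $t$. Let $t'$ be its node nearest to $t$. Each vertex of $\partial C$ belongs to the bag of $t$ and to some bag of the subtree, and hence to the bag of $t'$. This bag gives an extension $\gamma$.

Apply induction to the states $(\gamma,C_j)$. Each of the $m+1$ trimming steps loses at most a factor $1+\eta$. If $m\ge1$, then $|C|\ge\max_j|C_j|+m$, so the total exponent is at most

$$2\max_j|C_j|+m+1\le2|C|.$$

If $m=0$, the exponent is at most $1$. This proves the claim, and $C=V$ gives the stated accuracy.

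There are at most $\nu|\mathcal B|$ states, with at most $|\mathcal B|$ extensions each. A trimmed set has at most $(2+\log_{1+\eta}U)^N$ members. The run time follows. ■

## IV. Complete Algorithm Flow for 3D ICs

Algorithm 1 combines the two preceding sections for one layer. We then use its output to optimize all layers together.

**Algorithm 1** Load Enumeration

```
1: Compute the slots of all blocks.
2: for each separating anchoring do
3:     Split the rounded load as in (3).
4:     Compute a list of x-vectors by (4).
5:     Compute a list of y-vectors in the same way,
       with u replaced by n+1-u.
6:     Output every pair of a listed x-vector and y-vector.
7: end for
```

*Theorem 2:* Algorithm 1 solves the Load Enumeration Problem in time $(S/\varepsilon)^{O(N)}$. With $\varepsilon=1/U$, it lists a floorplan for every attainable load vector in time $(SU)^{O(N)}$.

*Proof:* Every output is a floorplan by Theorem 1. Given any floorplan, take the anchoring of Lemma 2. By (3) and Theorem 1, some output has a rounded load within a factor $(1+\eta)^{2\nu}$ of that of the given floorplan. Their true loads are then within a factor

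$$(1+\eta)^{2\nu+4}\le e^{\varepsilon/2}\le1+\varepsilon.$$

The number of anchorings and the work for each are both $(S/\varepsilon)^{O(N)}$. Finally, two nonnegative integers below $U$ that are within a factor $1+1/U$ are equal. ■

### IV.A. Peak Temperature in a Compact Thermal Model

Consider $L$ layers, each with its own sequence pair, motion ranges, and integer power densities. Each layer is divided into rectangular tiles, not necessarily of equal size. In a resistive network connected to the ambient, the vector of temperature rises is $T=Zp$, where $p$ contains the tile powers and $Z$ is entrywise nonnegative. We allow any nonnegative rational $Z$ as part of the input. In this subsection, $U$ denotes one plus the total power.

*Theorem 3:* Suppose the model has $N$ tiles in total. Floorplans of all layers that minimize the peak temperature rise can be found in time $(SU)^{O(N)}$. A peak rise at most $1+\varepsilon$ times the minimum can be attained in time $(S/\varepsilon)^{O(N)}$.

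*Proof:* Apply Theorem 2 to each layer, with its $N_l\ge1$ tiles as windows. Evaluate every combination of listed floorplans and keep the coolest. There are $\prod_l(S/\varepsilon)^{O(N_l)}=(S/\varepsilon)^{O(N)}$ combinations. If $p^*$ is an optimal power map, one combination has $p\le(1+\varepsilon)p^*$, and hence $Zp\le(1+\varepsilon)Zp^*$. For $\varepsilon=1/U$, one combination has $p=p^*$. ■

The exact version uses no property of the objective. It minimizes any efficiently computable function of the power map, such as the largest temperature difference between adjacent tiles. A fixed number of workloads can be handled by including one copy of each window per workload.

### IV.B. Fine Grids with Few Hot Regions

The second phase of [1] uses tiles much smaller than the blocks and keeps only vertical heat flow. Taking these tiles as unit squares, the temperature rise at a tile is the sum of the layer-weighted power densities of the blocks covering it. We call this the *stacked model*. Its number of tiles is large, but anchors are needed only for the hot regions.

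A *keep-out rectangle* has integer corners, belongs to one layer, and may not be overlapped by a specified subset of that layer's blocks. Nets may join blocks on any layers. Their terminals are integer points that are fixed on a block or on the die.

*Theorem 4:* Given $k\ge1$ keep-out rectangles in total, floorplans of all layers that respect them and have minimum half-perimeter wirelength can be found, or shown not to exist, in time $S^{O(k)}(WH)^{O(1)}$.

*Proof:* Use the rectangles as windows, with $\varepsilon=1$. Try every combination of separating anchorings of the layers that contain them. By Lemma 2, an optimal solution obeys one of these $S^{O(k)}$ combinations.

Block $i$ avoids rectangle $r$ exactly when $\hat X_{ir}\hat Y_{ir}=0$. One factor is constant, so this condition either holds automatically or excludes some values of a single coordinate. Wirelength is the sum of an $x$-part and a $y$-part. The axes can therefore be optimized independently.

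For the $x$-axis, give each net two variables in $[0,W]$ that bound its terminals from the left and from the right. We must minimize a linear function under difference constraints and excluded values. Following Hochbaum and Naor [16], represent each integer variable $\xi$ by the Boolean variables $[\xi\ge t]$. Their consistency conditions and the difference constraints are implications, and the ranges fix some of them. Excluding the value $t$ is the implication $[\xi\ge t]\Rightarrow[\xi\ge t+1]$. The objective is linear in these variables. This is a minimum-weight closure problem of size polynomial in $S$ and $W$, which is solved by one minimum cut [17]. ■

*Corollary 1:* Consider two layers in the stacked model and a limit $\theta$ on the temperature rise. Suppose $k\ge1$ blocks are designated *hot*, and any two other blocks on different layers have weighted densities summing to at most $\theta$. Then wirelength can be minimized subject to the limit, over both layers and both axes, in time $(SWH)^{O(k)}$.

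*Proof:* If a single weighted density exceeds $\theta$, there is no solution. Otherwise, try all positions of the hot blocks. Each hot block becomes a keep-out rectangle for those blocks of the other layer with which it would exceed $\theta$. Apply Theorem 4. ■

## V. Lower Bounds

We first show that the geometry alone forces a nearly linear exponent. A binary constraint satisfaction problem (CSP) specifies the allowed pairs of values for some pairs of variables. It is NP-hard. Marx [18] proved that, under ETH, instances with $c$ constraints and domain size $d$ cannot be solved in time $f(c)\,d^{o(c/\log c)}$ for any computable $f$.

*Theorem 5:* In the stacked model, let one layer consist of $k$ fixed blocks, and let the blocks of a second layer move along both axes within a common distance of their initial positions. Let all weighted densities be 0 or 1. It is NP-hard to decide whether the minimum peak rise is 1 or 2. Under ETH, this cannot be decided in time $f(k)(SWH)^{o(k/\log k)}$ for any computable $f$.

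*Proof:* Take a binary CSP with $c$ constraints on distinct pairs of its $\kappa\le2c$ variables. By adding disallowed values, assume that the domain is $\{-d,\dots,d\}$ with $d\ge1$. Put $\sigma=2d+1$. We describe rectangles by their centers. All side lengths are odd, so a common translation makes all corners integral and places every motion range inside a die of polynomial size.

*Blocks.* Variable $g\in\{1,\dots,\kappa\}$ is represented by a loop, the boundary of the lattice square with opposite corners $(g,g)$ and $(g+\kappa,g+\kappa)$. For each lattice point $(a,b)$ on at least one loop, place one $\sigma\times\sigma$ *array* of unit blocks centered at $(2\sigma a,2\sigma b)$. Midway between consecutive arrays of a loop, place a *rod*, a single $\sigma\times1$ or $1\times\sigma$ block that touches both. Every block may move by at most $d$ along each axis.

*Topology.* Call the arrays and rods *pieces*. Order the pieces by $X-Y$ in the first sequence and by $X+Y$ in the second, where $(X,Y)$ is the center and ties are arbitrary. Replace each array by its blocks, ordered by the same rule. If one piece is left of another, their centers satisfy $\Delta X\ge|\Delta Y|$ and $\Delta X>0$. Each row of an array, together with any adjacent horizontal rods, is a $\prec_x$-chain with no initial gaps. The corresponding statements hold vertically.

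*Fixed blocks.* We describe unit cells by their offsets from the initial center of an array. At the lower-right corner of each loop, place a fixed block covering the cells $(\xi,\zeta)$ with $0\le\xi\le2d$ and $-2d\le\zeta\le-1$. Mark the array blocks with offsets $(-t,-t)$, for $|t|\le d$. If such a block is displaced by $(\delta_x,\delta_y)$, it avoids the fixed block exactly when

$$\delta_x\ge t\ \Rightarrow\ \delta_y\ge t. \tag{5}$$

Use rotated copies at the other three corners.

For a constraint between $g<h$, the top side of loop $g$ crosses the left side of loop $h$ at the lattice point $(h,g+\kappa)$. Place a fixed unit block at the center of this array. Mark the array block with offset $(\alpha,\beta)$ if the values $g=\alpha$, $h=\beta$ are disallowed.

Fixed and marked blocks have weighted density 1, and all other blocks have density 0. There are $k=4\kappa+c\le9c$ fixed blocks. Fixed and marked blocks stay within offset $2d$ of the center of their array, and these centers are at least $4d+2$ apart along some axis. Hence fixed and marked blocks of different arrays never overlap. The peak is 1 if every marked block avoids the fixed block of its array, and is 2 otherwise.

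*From a floorplan to a solution.* Suppose the peak is 1. Traverse each loop counterclockwise, and let the *advance* of a rod be its displacement in the direction of travel. At a non-corner array, the gapless chains force the forward displacement of every block to be at least the advance of the incoming rod and at most that of the outgoing rod.

At the lower-right corner, let the incoming advance be $t$. The marked block with offset $(-t,-t)$ has $\delta_x\ge t$, so (5) gives $\delta_y\ge t$. Its column then forces the outgoing advance to be at least $t$. The other corners behave in the same way.

Advances thus never decrease around loop $g$, so they all equal a single value $\alpha_g$. At the array of a constraint between $g<h$, every block is displaced by $(-\alpha_g,-\alpha_h)$. The block with offset $(\alpha_g,\alpha_h)$ lands on the fixed block and must be unmarked. The values $\alpha_g$ therefore satisfy the CSP.

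*From a solution to a floorplan.* Given satisfying values, move all pieces on each side of loop $g$ forward by $\alpha_g$. An array on both a horizontal and a vertical side receives both displacements. Condition (5), its rotations, and the conditions at the crossings all hold. Arrays move rigidly, so their internal constraints hold too.

Suppose one piece is left of another. Then $\Delta X$ is a positive multiple of $\sigma$. If $\Delta X\ge2\sigma$, their initial horizontal gap is at least $\sigma>2d$, which suffices. If $\Delta X=\sigma$, one piece is a horizontal rod, and there are two cases.

- The other piece is an adjacent array on the same side. The two then have the same $x$-displacement.
- The other piece is a vertical rod. It does not move horizontally, and the initial gap is $d$.

Thus all horizontal constraints hold, and the vertical ones hold by symmetry. The floorplan has peak 1.

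The construction has size polynomial in $c$ and $d$, and $c\le k\le9c$. Both claims follow. ■

The fixed blocks can serve as keep-out rectangles, or as windows whose loads must be zero. Under ETH, the exponents of Theorems 2 and 4 are therefore optimal up to a logarithmic factor, even for $\varepsilon=1$ and without nets. The next theorem gives the limits of Theorem 3.

*Theorem 6:* The following hold for a single layer with $N$ tiles.

1) Minimizing peak temperature is NP-hard for $N=2$ when powers are written in binary.
2) Under ETH, it cannot be done in time $f(N)(SU)^{o(N/\log N)}$ for any computable $f$.
3) Minimizing wirelength subject to a temperature limit is NP-hard for $N=2$ and unit powers.

*Proof:* Take a $\prec_x$-chain of $n$ unit blocks on an $n\times N$ die. Let the tiles be its $N$ rows, and let $Z$ be the identity. The $x$-coordinates are forced, each block may choose any row, and the peak rise is the largest total power in a row.

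Claim 1 follows from Partition [19]. Claim 2 follows from the result of Jansen et al. [20] that, under ETH, unary bin packing instances $I$ with $N$ bins cannot be solved in time $f(N)|I|^{o(N/\log N)}$. For Claim 3, the limit $n/2$ forces an equal split between the two rows. With one net for each edge of a graph, wirelength is a constant plus the number of edges between the rows. This is Minimum Bisection, which is NP-hard [19]. ■

## VI. Conclusion

For given sequence pairs, integer coordinates, and a compact thermal model with a fixed number of tiles, white space can be redistributed optimally over all layers and both axes in pseudo-polynomial time. The problem also has a fully polynomial approximation scheme. A constant number of anchor blocks per tile separates the axes, and planarity allows all loads on each axis to be enumerated. The same anchors give exact wirelength minimization around a fixed number of hot regions on a fine grid. Under ETH, the exponents can be improved by at most a logarithmic factor. Reducing their constants enough for practical use remains open.

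## References

[1] Y. Chen, H. Zhou, and R. P. Dick, "Integrated circuit white space redistribution for temperature optimization," in *Proc. Design, Automation and Test in Europe*, 2011.

[2] X. Tang, R. Tian, and M. Wong, "Optimal redistribution of white space for wire length minimization," in *Proc. Asia and South Pacific Design Automation Conf.*, 2005, pp. 412–417.

[3] E. Wong and S. Lim, "Whitespace redistribution for thermal via insertion in 3D stacked ICs," in *Proc. Int. Conf. Computer Design*, 2007, pp. 267–272.

[4] J. Yan, Z. Chen, Y. Chou, S. Lin, and H. Chiueh, "Thermal-driven white space redistribution for block-level floorplans," in *Proc. Int. Conf. on Electronics, Circuits and Systems*, 2008, pp. 662–665.

[5] Q. Wang, T. Zhu, T. Jia, Y. Lin, R. Wang, and R. Huang, "ATMPlace: Analytical thermo-mechanical-aware placement framework for 2.5D-IC," arXiv:2511.17319, 2025.

[6] S. Ren, L. Shen, Y. Han, R. Fu, J. Huang, B. Yu, and T.-Y. Ho, "Chiplet3D: Performance- and thermal-aware floorplanning for 3D chiplet design," arXiv:2607.09742, 2026.

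[7] C. C. N. Chu and D. F. Wong, "A matrix synthesis approach to thermal placement," *IEEE Trans. on Computer-Aided Design*, vol. 17, no. 11, 1998.

[8] H. Murata, K. Fujiyoshi, and M. Kaneko, "VLSI/PCB placement with obstacles based on sequence pair," *IEEE Trans. on Computer-Aided Design*, vol. 17, no. 1, 1998.

[9] H. Murata, K. Fujiyoshi, S. Nakatake, and Y. Kajitani, "VLSI module placement based on rectangle-packing by the sequence-pair," *IEEE Trans. on Computer-Aided Design*, vol. 15, no. 12, 1996.

[10] D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," *Mathematics of Operations Research*, vol. 8, no. 1, 1983.

[11] S. G. Kolliopoulos and G. Steiner, "Partially ordered knapsack and applications to scheduling," *Discrete Applied Mathematics*, vol. 155, no. 8, 2007.

[12] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," in *Proc. European Symp. on Algorithms*, 2015.

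[13] D. Eppstein, "Subgraph isomorphism in planar graphs and related problems," *J. Graph Algorithms and Applications*, vol. 3, no. 3, 1999.

[14] V. Bouchitté and I. Todinca, "Treewidth and minimum fill-in: Grouping the minimal separators," *SIAM J. Computing*, vol. 31, no. 1, 2001.

[15] G. J. Woeginger, "When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?" *INFORMS J. Computing*, vol. 12, no. 1, 2000.

[16] D. S. Hochbaum and J. Naor, "Simple and fast algorithms for linear and integer programs with two variables per inequality," *SIAM J. Computing*, vol. 23, no. 6, 1994.

[17] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, no. 11, 1976.

[18] D. Marx, "Can you beat treewidth?" *Theory of Computing*, vol. 6, pp. 85–112, 2010.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

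[20] K. Jansen, S. Kratsch, D. Marx, and I. Schlotter, "Bin packing with fixed number of bins revisited," *J. Computer and System Sciences*, vol. 79, no. 1, 2013.
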